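\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fl}{\mathscr{F}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Leb}{\mathcal{L}^n}
\newcommand{\e}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\adm}{\mathrm{Adm}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lie}{\mathrm{Lie}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
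\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Recovering optimal transport maps: a short proof]
{Recovering optimal transport maps via linear-control neural ODE\lowercase{s}: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Scagliotti and Farinelli on the recovery of the $W_2$-optimal transport map $T$ by flows of a linear-control neural ODE. The theorem asserts that the control problems built from approximate marginals $\Gamma$-converge, that their minima converge, and that their minimizers are strongly pre-compact. We read all three conclusions off one expansion of the cost. The expansion follows from one Gr\"onwall estimate and one explicit transport plan, and the only result on optimal transport that we quote is Brenier's theorem, which defines $T$. Independently, we give an elementary proof of their companion result that $T$ is a uniform limit of flows. It replaces the regularity theory of the Monge--Amp\`ere equation with a comparison of volumes, and it requires no smoothness of the densities or of the domains.

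\medskip
\noindent\textbf{Keywords:} $\Gamma$-convergence, Optimal transport, Optimal control, Linear-control neural ODEs.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 49J45, 49Q22, 34H05.
\end{abstract}

\maketitle

\section*{Introduction}
\renewcommand{\theequation}{I.\arabic{equation}}

This paper concerns the reconstruction of optimal transport maps by means of the linear-control system
\begin{equation}\label{eq:system}
\dot x(t)=F(x(t))u(t)=\sum_{i=1}^k F_i(x(t))u_i(t)\qquad\text{for a.e. }t\in[0,1].
\end{equation}
Throughout, the vector fields $F_1,\dots,F_k$ on $\R^n$ are smooth and globally Lipschitz, the control $u$ belongs to $\U:=L^2([0,1],\R^k)$, and $\Phi_u:\R^n\to\R^n$ is the flow at time $1$. Let $\mu\ll\Leb$ and $\nu$ be probability measures on a compact set $K\subset\R^n$, and let $T$ be the $W_2$-optimal transport map between them. Suppose that only approximations $\mu_N\weak^*\mu$ and $\nu_N\weak^*\nu$, supported in $K$, are known. Scagliotti and Farinelli \cite{SF} proposed to compute an optimal plan $\gamma_N$ between $\mu_N$ and $\nu_N$ and then to minimize, for a fixed $\beta>0$,
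\begin{equation}\label{eq:FN}
\F^{N,\beta}(u):=\int|\Phi_u(x)-y|^2\,d\gamma_N(x,y)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
Their main theorem \cite[Theorem~3.6]{SF} justifies this procedure. In the weak topology of $L^2$, the functionals \eqref{eq:FN} $\Gamma$-converge to
\begin{equation}\label{eq:Finf}
\F^{\infty,\beta}(u):=\int|\Phi_u(x)-T(x)|^2\,d\mu(x)+\frac\beta2\|u\|_{L^2}^2 .
\end{equation}
Moreover the minima converge and, up to subsequences, the minimizers converge \emph{strongly} to minimizers of $\F^{\infty,\beta}$.

In Theorem~\ref{thm:main} we prove this result under the same hypotheses. The argument is that, whenever $u_N\weak u$ in $L^2$,
\begin{equation}\label{eq:intro_key}
\F^{N,\beta}(u_N)=\F^{\infty,\beta}(u)+\frac\beta2\|u_N-u\|_{L^2}^2+o(1).
\end{equation}
Dropping the square gives the liminf inequality, and taking $u_N=u$ gives the limsup inequality. If $u_N$ is a minimizer, then it costs no more than $u$ does, so the square tends to zero.

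The proof in \cite{SF}, which develops the method of \cite{Sdeep,Sens}, is the only earlier one that we know. It passes through nine intermediate statements, and besides Brenier's theorem it imports three results: the stability of optimal plans \cite{AG}, the weak continuity of trajectories \cite[Lemma~7.1]{Sgrad}, and the theorem on minimizers of $\Gamma$-convergent sequences \cite{DM}. The second of these rests on a compact Sobolev embedding, and it is also the basis of the recent work \cite{SS}. In \cite{SF} it is combined with a growth bound, a Lipschitz bound and the Arzel\`a--Ascoli theorem to obtain the convergence of the flows. Our proof has three short lemmas (Lemmas~\ref{lem:plans}, \ref{lem:flows} and~\ref{lem:key}) and imports none of the three results. For the plans we write down a competitor. For the flows we vary the control and the initial point together, so that one Gr\"onwall estimate replaces the whole chain just described. Finally, \eqref{eq:intro_key} takes the place of the abstract theory of $\Gamma$-convergence and of the separate passage from weak to strong compactness.

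The individual devices are classical. The competitor is a variant of the block approximation of plans (see \cite{CDPS}). Testing the controls against a fixed reference trajectory is a standard technique in control theory (see \cite[Chapter~2]{Sontag}). The mechanism by which a Tikhonov term forces strong convergence is well known in inverse problems \cite{EKN}. Our contribution is to combine them into a direct proof.

The companion result \cite[Corollary~2.3]{SF} says that, if the fields generate a large enough Lie algebra, then $T$ is a uniform limit of flows $\Phi_u$. It is proved there for smooth positive densities on smooth uniformly convex domains. The tools are Caffarelli's higher boundary regularity \cite{Ca96}, Whitney's extension theorem, and a controllability theorem of Agrachev and Sarychev \cite{AS}. We prove it from scratch as well, for arbitrary bounded convex domains and densities bounded above and below. After a mollification of the potential, it suffices to know that $T$ is continuous up to the boundary. This fact is due to Caffarelli \cite{Ca92}, and other proofs are given in \cite{AC,JS}; all three papers obtain H\"older continuity. For mere continuity we give a short argument (Proposition~\ref{prop:cont}). It uses sections of the potential, as Caffarelli does, and a count of disjoint sets in the spirit of Jhaveri and Savin \cite[Lemma~3.2]{JS}. It needs neither centered sections, nor John's lemma, nor Alexandrov's estimate.

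The plan of the paper is the following.
Section~\ref{sec:prel} fixes the notation and contains the two lemmas on plans and on flows.
Section~\ref{sec:approx} treats the approximability of $T$ (Corollary~\ref{cor:approx}).
Section~\ref{sec:gamma} contains the main result (Theorem~\ref{thm:main}), whose proof does not use Section~\ref{sec:approx}. The two parts are combined in Corollary~\ref{cor:recovery}.

\renewcommand{\theequation}{\thesection.\arabic{equation}}

\section{Notation and preliminary results}\label{sec:prel}

We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm of a matrix, and $\Leb$ for the Lebesgue measure.

\subsection{Preliminaries on transport plans}
For a compact set $K$, let $\Prob(K)$ be the set of Borel probability measures on $K$. Convergence against continuous functions is denoted by $\weak^*$, and $\Prob(K)$ is sequentially compact for this convergence. Given $\mu,\nu\in\Prob(K)$, the set $\adm(\mu,\nu)\subset\Prob(K\times K)$ consists of the measures with marginals $\mu$ and $\nu$. Those that minimize the integral of $c(x,y):=|x-y|^2$ form the set $\opt(\mu,\nu)$. The optimal transport map is defined by Brenier's theorem (see \cite{Br} or \cite[Theorem~2.12]{Vi}).

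\begin{theorem}[Brenier]\label{thm:brenier}
Let $K\subset\R^n$ be compact, and let $\mu,\nu\in\Prob(K)$ with $\mu\ll\Leb$. Then $\opt(\mu,\nu)$ has exactly one element, which has the form $(\Id,T)_\#\mu$. Moreover, there is a lower semi-continuous convex function $\varphi_0:\R^n\to\R\cup\{+\infty\}$ such that $T=\nabla\varphi_0$ holds $\mu$-a.e.
\end{theorem}

The last assertion is used only in Section~\ref{sec:approx}.

\begin{lemma}\label{lem:plans}
In the setting of Theorem~\ref{thm:brenier}, let $\mu_N\weak^*\mu$ and $\nu_N\weak^*\nu$ in $\Prob(K)$, and let $\gamma_N\in\opt(\mu_N,\nu_N)$. Then $\gamma_N\weak^*\gamma:=(\Id,T)_\#\mu$.
\end{lemma}

\begin{proof}
Fix $\e\in(0,1)$. Partition $K$ into finitely many cells $Q_i$ by a grid so fine that $c$ oscillates by at most $\e$ on each $Q_i\times Q_j$, placed so that its hyperplanes are $(\mu+\nu)$-negligible. The masses of the cells then converge. Hence, for large $N$ and all $i$,
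\[
\mu_N(Q_i)\ge(1-\e)\mu(Q_i),\qquad \nu_N(Q_i)\ge(1-\e)\nu(Q_i).
\]
Summing over the pairs with $\gamma(Q_i\times Q_j)>0$, set
\[
\sigma_N:=(1-\e)\sum_{i,j}\gamma(Q_i\times Q_j)\,
\frac{\mu_N|_{Q_i}}{\mu_N(Q_i)}\otimes\frac{\nu_N|_{Q_j}}{\nu_N(Q_j)} .
\]
The marginals of $\sigma_N$ are $\mu_N-\alpha_N$ and $\nu_N-\alpha_N'$, where $\alpha_N,\alpha'_N$ are non-negative measures of mass $\e$. Thus $\sigma_N+\e^{-1}\alpha_N\otimes\alpha_N'\in\adm(\mu_N,\nu_N)$, and the optimality of $\gamma_N$ gives, for large $N$,
\[
\int c\,d\gamma_N\le\int c\,d\gamma+\e+\e(\diam K)^2 .
\]
Every limit point of $(\gamma_N)$ lies in $\adm(\mu,\nu)$. Since $\e$ is arbitrary, it is optimal, and so it equals $\gamma$. The compactness of $\Prob(K\times K)$ completes the proof.
\end{proof}

\subsection{Preliminaries on flows}
Let $L$ be a Lipschitz constant of $F:\R^n\to\R^{n\times k}$. For $u\in\U$ and $x\in\R^n$, equation \eqref{eq:system} has a unique absolutely continuous solution starting from $x$, and $\Phi_u(x)$ is its value at time $1$.

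\begin{lemma}\label{lem:flows}
If $u_N\weak u$ in $\U$ and $x_N\to x$ in $\R^n$, then $\Phi_{u_N}(x_N)\to\Phi_u(x)$. Consequently, $\Phi_u$ is continuous and $\Phi_{u_N}\to\Phi_u$ uniformly on compact sets.
\end{lemma}

\begin{proof}
Let $z_N$ and $z$ be the trajectories with data $(u_N,x_N)$ and $(u,x)$, let $\rho:=\sup_N\|u_N\|_{L^2}<\infty$, and set
\[
r_N(t):=x_N-x+\int_0^tF(z(s))\big(u_N(s)-u(s)\big)\,ds .
\]
The function $F(z(\cdot))$ is bounded and independent of $N$. Hence the $r_N$ are uniformly bounded and, by weak convergence, $r_N(t)\to0$ for every $t$. In particular $\|r_N\|_{L^2}\to0$. The remainder $w_N:=z_N-z-r_N$ satisfies $w_N(0)=0$ and
\[
|\dot w_N|=\big|\big(F(z_N)-F(z)\big)u_N\big|\le L|u_N|\big(|w_N|+|r_N|\big).
\]
The Gr\"onwall and Cauchy--Schwarz inequalities give $|w_N(1)|\le L\rho e^{L\rho}\|r_N\|_{L^2}$. Therefore $z_N(1)-z(1)=w_N(1)+r_N(1)\to0$, which is the first claim.

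The choice $u_N=u$ shows that $\Phi_u$ is continuous. If the convergence were not uniform on some compact set, then along a subsequence there would be points $x_N\to x$ with $|\Phi_{u_N}(x_N)-\Phi_u(x_N)|$ bounded away from zero. This is impossible, since both terms tend to $\Phi_u(x)$.
\end{proof}

\section{Approximability of the optimal transport map by flows}\label{sec:approx}

In this section we show that $T$ lies in the closure of $\Fl:=\{\Phi_u:u\in\U\}$. Since controls can be concatenated, rescaled and reversed, $\Fl$ is a group under composition. Let $\Lie(F)$ be the linear span of $F_1,\dots,F_k$ and of their iterated brackets, where $[A,B]:=(DB)A-(DA)B$.

\begin{assumption}\label{ass:Lie}
On each compact set, every smooth vector field of $\R^n$ is a uniform limit of elements of $\Lie(F)$.
\end{assumption}

This is implied by the \emph{Lie algebra strong approximating property} assumed in \cite{AS,SF}, which also requires a $C^1$-bound on the approximants. The next statement is essentially a special case of \cite[Theorem~5.1]{AS}. That theorem is formulated for bounded fields and compactly supported diffeomorphisms, so we include a proof. It combines the classical commutator expansion with the Euler scheme along the displacement interpolation \cite{McC}, which is also the isotopy used in \cite{SF}.

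\begin{proposition}\label{prop:control}
Let Assumption~\ref{ass:Lie} hold. Let $\Psi=\nabla f$, where $f\in C^\infty(\R^n)$ and $\theta I\le\nabla^2f\le\theta^{-1}I$ for some $\theta\in(0,1]$. Then, on each compact set $E$, the map $\Psi$ is a uniform limit of elements of $\Fl$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} Say that a field $A$ has order $a\ge1$ if there are maps $P_\tau=\Id+\tau^aA_\tau\in\Fl$, $\tau\in\R$, such that $A_0=A$ and both $A_\tau(x)$ and $P_\tau^{-1}(x)$ are smooth in $(\tau,x)$. Constant controls show that each $F_i$ has order $1$. If $A$ has order $a$, then so do its real multiples, as we see by rescaling $\tau$ and inverting $P_\tau$. If moreover $B$ has order $b$, with maps $Q_\tau=\Id+\tau^bB_\tau$, then locally uniformly
\begin{align*}
Q_\tau\circ P_\tau-P_\tau\circ Q_\tau
&=\tau^b(B_\tau\circ P_\tau-B_\tau)-\tau^a(A_\tau\circ Q_\tau-A_\tau)\\
&=\tau^{a+b}[A,B]+O(\tau^{a+b+1}).
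\end{align*}
Composing on the right with $(P_\tau\circ Q_\tau)^{-1}=\Id+O(\tau)$ and using Taylor's formula, we find that $[A,B]$ has order $a+b$. Every $A\in\Lie(F)$ is thus a finite sum of fields that have an order. For a summand of order $a$ we take $\tau=h^{1/a}$, and we compose the resulting maps. This gives elements of $\Fl$ equal to $\Id+hA+o(h)$, locally uniformly as $h\downarrow0$.

\textbf{Step 2.} For $t\in[0,1]$, the map $\Psi_t:=(1-t)\Id+t\Psi$ is the gradient of a smooth function with Hessian at least $\theta I$. It is therefore a diffeomorphism of $\R^n$ with $\theta^{-1}$-Lipschitz inverse. The fields $V_t:=(\Psi-\Id)\circ\Psi_t^{-1}$ are smooth in $(t,x)$, have a common Lipschitz constant $\ell$, and satisfy
\[
\Psi_{t+h}=(\Id+hV_t)\circ\Psi_t .
\]
Let $E'$ be the closed $1$-neighborhood of $\bigcup_t\Psi_t(E)$, and let $0<\eta\le e^{-\ell}/2$. By Assumption~\ref{ass:Lie} and the compactness of $[0,1]$, finitely many elements of $\Lie(F)$ suffice to approximate every $V_t$ within $\eta$ on $E'$. By Step~1, for $h=1/m$ with $m$ large there are $R_0,\dots,R_{m-1}\in\Fl$ with $|R_j-\Id-hV_{jh}|\le2\eta h$ on $E'$. The errors $d_j:=\sup_E|R_{j-1}\circ\dots\circ R_0-\Psi_{jh}|$ satisfy $d_0=0$, and
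\[
d_{j+1}\le(1+\ell h)d_j+2\eta h\qquad\text{whenever }d_j\le1 .
\]
By induction, $d_j\le2\eta jh(1+\ell h)^j\le2\eta e^\ell\le1$ for all $j\le m$. Since $\Psi_1=\Psi$ and $\eta$ is arbitrarily small, the claim follows.
\end{proof}

We now choose a representative of $T$. In the setting of Theorem~\ref{thm:brenier}, let $X$ and $Y$ be the convex hulls of $\supp\mu$ and $\supp\nu$. The function $\psi(y):=\sup_{x\in X}(x\cdot y-\varphi_0(x))$ is finite and convex on $\R^n$, hence continuous. For $x\in\R^n$ set
\begin{equation}\label{eq:M}
\varphi(x):=\max_{y\in Y}\big(x\cdot y-\psi(y)\big),\qquad
M(x):=\argmax_{y\in Y}\big(x\cdot y-\psi(y)\big).
\end{equation}
For $x\in X$ we have $x\cdot y-\psi(y)\le\varphi_0(x)$, with equality if $y=\nabla\varphi_0(x)$. Thus $T(x)\in M(x)$ for $\mu$-a.e.\ $x$. The function $\varphi$ is convex and Lipschitz, and $M(x)\subset\partial\varphi(x)$, so $M(x)=\{\nabla\varphi(x)\}$ for $\Leb$-a.e.\ $x$. From now on, we define $T$ on the set of full measure
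\[
D:=\{x\in\R^n: M(x)\text{ is a single point}\}
\]
by $M(x)=\{T(x)\}$. Since $M$ has closed graph and $Y$ is compact, \emph{$T$ is continuous on $D$}.

\begin{proposition}\label{prop:cont}
Suppose that $\mu$ and $\nu$ have densities lying between $1/C$ and $C$ a.e.\ on $X$ and on $Y$, respectively. Then $X\subset D$. In particular, $T$ is continuous on $X$.
\end{proposition}

\begin{proof}
The convex sets $X$ and $Y$ have non-empty interior, and $T_\#\mu=\nu$ gives
\begin{equation}\label{eq:balance}
C^{-2}\Leb(B)\le\Leb\big(X\cap T^{-1}(B)\big)\le C^2\Leb(B)
\qquad\text{for Borel }B\subset Y .
\end{equation}
Suppose that $M(x_0)$ has more than one point for some $x_0\in X$. We shall construct a set $S$ whose preimage is too large for \eqref{eq:balance}.

\textbf{Step 1.} Translating $X$, which changes $\psi$ by a linear function, we may assume that $x_0=0$. Then $M(0)$ is the set of minimizers of $\psi$ on $Y$. As $X$ has interior points, there is $p\in X$ such that $y\mapsto p\cdot y$ is not constant on $M(0)$. Translating $Y$ together with $\psi$, and adding a constant to $\psi$, we may assume that the maximum of $p\cdot y$ over $M(0)$ is attained at $y=0$, and that $\psi(0)=0$. Thus $\psi\ge0$ on $Y$. Pick $q\in M(0)$ with $p\cdot q<0$, and let $v$ be the positive multiple of $p$ with $v\cdot q=-1$.

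As $\e\downarrow0$, the compact convex sets $\{y\in Y:\psi(y)\le\e\}$ decrease to $M(0)$, where $v\cdot y\le0$. Fix an integer $m>12^nC^4$, and then $\e>0$ so small that
\begin{equation}\label{eq:eps}
4m\e v\in X,\qquad v\cdot y<\frac1{8m}\quad\text{for all } y\in S:=\{y\in Y:\psi(y)\le\e\}.
\end{equation}
The set $S$ contains $q$ and a neighborhood of $0$ in $Y$, so $\Leb(S)>0$.

\textbf{Step 2.} Since $0,q\in S$, we have $\frac13(S+q)\subset S$. By \eqref{eq:balance}, the set $A:=X\cap T^{-1}\big(\frac13(S+q)\big)$ has volume at least $3^{-n}C^{-2}\Leb(S)$. Let $x\in A$, and write $T(x)=\frac13(s+q)$ with $s\in S$. By \eqref{eq:M},
\[
x\cdot(z-T(x))\le\psi(z)-\psi(T(x))\le\e\qquad\text{for all }z\in S .
\]
We take first $z=\frac13(s+q+y)$ with $y\in S$, and then $z=\frac13s$. This gives
\begin{equation}\label{eq:thin}
x\cdot y\le3\e\quad\text{and}\quad|x\cdot q|\le3\e\qquad\text{for all }x\in A,\ y\in S .
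\end{equation}

\textbf{Step 3.} Consider the sets $A_j:=\frac14A+2j\e v$ for $j=1,\dots,m$. They lie in $X$, because $X$ is convex and contains $A$, $0$ and $4j\e v$. They are disjoint, because $|x\cdot q+2j\e|\le\frac34\e$ for $x\in A_j$. Moreover, \eqref{eq:eps} and \eqref{eq:thin} give
\begin{equation}\label{eq:polar}
x\cdot y<\tfrac34\e+\tfrac14\e=\e\qquad\text{for all }x\in A_j,\ y\in S .
\end{equation}
It follows that $T(x)\in S$ for every $x\in A_j\cap D$. Indeed, suppose that $h:=\psi(T(x))>\e$. Then $y:=\frac\e hT(x)$ belongs to $S$ by convexity. Comparing $T(x)$ with $0$ in \eqref{eq:M} gives $x\cdot T(x)\ge h$. Hence $x\cdot y\ge\e$, against \eqref{eq:polar}.

Applying \eqref{eq:balance} to $S$, we conclude that
\[
C^2\Leb(S)\ge\sum_{j=1}^m\Leb(A_j)=m4^{-n}\Leb(A)\ge m12^{-n}C^{-2}\Leb(S).
\]
This contradicts the choice of $m$.
\end{proof}

\begin{corollary}\label{cor:approx}
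Let Assumption~\ref{ass:Lie} hold, and let $\mu,\nu$ be as in Theorem~\ref{thm:brenier}. Then
\[
\inf_{u\in\U}\|\Phi_u-T\|_{L^2_\mu}=0 .
\]
Under the hypothesis of Proposition~\ref{prop:cont}, we also have $\inf_{u\in\U}\sup_X|\Phi_u-T|=0$.
\end{corollary}

\begin{proof}
Let $\chi_\delta\ge0$ be a smooth mollifier supported in the ball of radius $\delta$, and set
\[
\Psi^\delta:=\nabla\Big(\varphi*\chi_\delta+\frac\delta2|\cdot|^2\Big)=T*\chi_\delta+\delta\,\Id .
\]
Since $\varphi$ is convex and Lipschitz, the Hessian of $\varphi*\chi_\delta$ is non-negative and bounded. By Proposition~\ref{prop:control}, $\Psi^\delta$ is a uniform limit on $X$ of elements of $\Fl$. For $x\in D$,
\[
|\Psi^\delta(x)-T(x)|\le\delta|x|+\sup\big\{|T(z)-T(x)|:z\in D,\ |z-x|\le\delta\big\}.
\]
As $T$ is continuous on $D$, the right-hand side tends to zero with $\delta$, uniformly on compact subsets of $D$. The first claim follows by dominated convergence, and the second from the inclusion $X\subset D$.
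\end{proof}

\begin{remark}
The second claim contains \cite[Corollary~2.3]{SF}, where in addition the densities are smooth and the domains are smooth and uniformly convex. We neither use nor reprove the intermediate result \cite[Proposition~2.2]{SF} that $T$ itself is then a smooth diffeomorphism. Approximation results of the first kind, in an integral norm, are well known; see \cite{BG} for diffeomorphisms and \cite{ACZL} for flow-based generative models.
\end{remark}

\section{The optimal control problems and their $\Gamma$-limit}\label{sec:gamma}

Fix a compact set $K\subset\R^n$ and $\beta>0$. For $\gamma\in\Prob(K\times K)$ and $u\in\U$, set
\[
\F^{\gamma,\beta}(u):=\int|\Phi_u(x)-y|^2\,d\gamma(x,y)+\frac\beta2\|u\|_{L^2}^2 .
\]
The choices $\gamma=\gamma_N$ and $\gamma=(\Id,T)_\#\mu$ give \eqref{eq:FN} and \eqref{eq:Finf}, respectively.

\subsection{Expansion of the cost}

\begin{lemma}\label{lem:key}
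If $\gamma_N\weak^*\gamma$ in $\Prob(K\times K)$ and $u_N\weak u$ in $\U$, then
\begin{equation}\label{eq:key}
\F^{\gamma_N,\beta}(u_N)=\F^{\gamma,\beta}(u)+\frac\beta2\|u_N-u\|_{L^2}^2+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $g_N(x,y):=|\Phi_{u_N}(x)-y|^2$ and $g(x,y):=|\Phi_u(x)-y|^2$. By Lemma~\ref{lem:flows}, $g$ is continuous and $g_N\to g$ uniformly on $K\times K$. The error in \eqref{eq:key} equals
\[
\int(g_N-g)\,d\gamma_N+\int g\,d(\gamma_N-\gamma)+\beta\langle u_N-u,u\rangle_{L^2},
\]
and each of the three terms tends to zero.
\end{proof}

\subsection{The main theorem}

\begin{defn}
Let $\mathcal B\subset\U$ be a closed ball, equipped with the weak topology, which is metrizable on $\mathcal B$. Functionals $\mathcal G_N$ \emph{$\Gamma$-converge} to $\mathcal G$ on $\mathcal B$ if the following holds for each $u\in\mathcal B$: every sequence $u_N\weak u$ in $\mathcal B$ satisfies $\liminf_N\mathcal G_N(u_N)\ge\mathcal G(u)$, and some such sequence satisfies $\limsup_N\mathcal G_N(u_N)\le\mathcal G(u)$.
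\end{defn}

The next statement is \cite[Theorem~3.6]{SF}, where (i) is formulated for one ball $\U_\beta$ that contains all the minimizers. Assumption~\ref{ass:Lie} is not needed.

\begin{theorem}\label{thm:main}
Let $\mu,\nu\in\Prob(K)$ with $\mu\ll\Leb$, and let $T$ be the optimal transport map from $\mu$ to $\nu$. Let $\mu_N\weak^*\mu$ and $\nu_N\weak^*\nu$ in $\Prob(K)$, and let $\gamma_N\in\opt(\mu_N,\nu_N)$. Then the functionals \eqref{eq:FN} and \eqref{eq:Finf} have the following properties.
\begin{itemize}
\item[(i)] On every closed ball of $\U$ with the weak topology, $\F^{N,\beta}$ $\Gamma$-converges to $\F^{\infty,\beta}$.
\item[(ii)] All these functionals attain their minimum on $\U$, and
\[
\lim_{N\to\infty}\min_\U\F^{N,\beta}=\min_\U\F^{\infty,\beta}.
\]
\item[(iii)] If $\hat u_N$ minimizes $\F^{N,\beta}$ for each $N$, then $(\hat u_N)$ is pre-compact in the strong topology of $L^2$, and its limit points minimize $\F^{\infty,\beta}$.
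\end{itemize}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:plans} and~\ref{lem:key}, the expansion \eqref{eq:intro_key} holds whenever $u_N\weak u$, and likewise along subsequences. The square in it is non-negative, and it vanishes for $u_N=u$. This proves (i).

For any $\gamma\in\Prob(K\times K)$, a minimizing sequence of $\F^{\gamma,\beta}$ is bounded, so it has a weakly convergent subsequence. By \eqref{eq:key} with the constant sequence of plans $\gamma$, the limit is a minimizer.

Now let $\hat u_N$ minimize $\F^{N,\beta}$. Then $\frac\beta2\|\hat u_N\|_{L^2}^2\le\F^{N,\beta}(0)\le(\diam K)^2$, so every subsequence has a further subsequence along which $\hat u_N\weak\hat u$ for some $\hat u\in\U$. Along the latter, apply \eqref{eq:intro_key} to both sides of $\F^{N,\beta}(\hat u_N)\le\F^{N,\beta}(v)$. We obtain
\[
\F^{\infty,\beta}(\hat u)+\frac\beta2\limsup_N\|\hat u_N-\hat u\|_{L^2}^2\le\F^{\infty,\beta}(v)
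\qquad\text{for every }v\in\U .
\]
Hence $\hat u$ minimizes $\F^{\infty,\beta}$, and the choice $v=\hat u$ shows that $\hat u_N\to\hat u$ strongly. This proves (iii). Finally, \eqref{eq:intro_key} now gives $\min\F^{N,\beta}\to\min\F^{\infty,\beta}$ along the same subsequence. Since the first subsequence was arbitrary, (ii) follows.
\end{proof}

\begin{remark}
The optimality of the plans was used only to identify their limit. The same proof applies to any sequence $\gamma_N\weak^*\gamma$ in $\Prob(K\times K)$, and to any integrand $a(\Phi_u(x),y)$ with $a\ge0$ continuous; one only replaces $(\diam K)^2$ with $\max_{K\times K}a$. It therefore also yields \cite[Theorem~3.4 and Corollary~3.5]{SF}, where $a$ is assumed to be of class $C^1$.
\end{remark}

\subsection{Recovery of the optimal transport map}
It remains to let $\beta\to0$. In \cite[Remarks~7 and~8]{SF} this step is taken for smooth densities on smooth uniformly convex domains. Corollary~\ref{cor:approx} removes these restrictions.

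\begin{corollary}\label{cor:recovery}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:Lie} hold, and let $\hat u_{N,\beta}$ minimize $\F^{N,\beta}$. Then
\[
\lim_{\beta\to0}\,\limsup_{N\to\infty}\|\Phi_{\hat u_{N,\beta}}-T\|_{L^2_\mu}=0 .
\]
\end{corollary}

\begin{proof}
Fix $\beta$ and a subsequence that realizes the limit superior. By Theorem~\ref{thm:main}(iii) we may assume that it converges to a minimizer $\hat u$ of $\F^{\infty,\beta}$. By Lemma~\ref{lem:flows}, the square of the limit superior equals
\[
\|\Phi_{\hat u}-T\|_{L^2_\mu}^2\le\F^{\infty,\beta}(\hat u)\le\|\Phi_v-T\|^2_{L^2_\mu}+\frac\beta2\|v\|_{L^2}^2,
\]
where $v\in\U$ is arbitrary. Let $\beta\to0$, take the infimum over $v$, and use Corollary~\ref{cor:approx}.
\end{proof}

\section*{Conclusions}
The main theorem of \cite{SF} follows in full from the expansion \eqref{eq:intro_key}, whose proof requires one Gr\"onwall estimate and one comparison plan. The uniform approximability of $T$ depends only on its continuity, which between convex domains can be obtained by comparing volumes. For the recovery of $T$ in $L^2_\mu$, the compactly supported marginals need satisfy no condition beyond $\mu\ll\Leb$. Like those of \cite{SF}, these convergence results are qualitative, and they give no rate in $N$ or in $\beta$.

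\end{document}
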